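# Limits of mitigating LLM sycophancy with GRPO: a sharp threshold for deterministic anonymous truth serums

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models can be fine-tuned against sycophancy without labels by using a peer-prediction score as the reward in Group Relative Policy Optimization (GRPO). Mytsyk, Zhang and Krishnamurthy prove that in large groups the Bayesian Truth Serum gives honest responses a higher expected reward than sycophantic ones. GRPO, however, divides rewards by their standard deviation within the group. We determine how much of the guarantee can survive this division. We first give an example, satisfying all of their assumptions, in which the division reverses the large-group ordering at every sycophancy rate below one. We then consider all deterministic anonymous rewards computed from answers and predictions. For true/false questions and groups of size $G$, we find the signal correlation above which one such reward can favor honesty against truthful peers for every prior. This threshold is
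$$1-3(4G)^{-1/3}+O(G^{-2/3}).$$
It exceeds $0.63$ at $G=64$, whereas without the division it is zero. Majority vote, which ignores the predictions, attains it up to an exponentially small error. If both answer probabilities are known to be at least a fixed $c\le 1/3$, the group size needed to handle all correlations of at least $\kappa$ is $\Theta(\log(2/\kappa))$. With three or more answers, no deterministic anonymous reward works for all priors at any group size.

## 1 Introduction

A large language model (LLM) is *sycophantic* when it gives the answer a user favors in place of the answer it believes (Sharma et al., 2024). Correcting this usually takes labeled data. Mytsyk, Zhang and Krishnamurthy (2026), hereafter MZK, avoid labels. They sample $G$ responses to one question and score them against each other with the Bayesian Truth Serum (BTS) of Prelec (2004). The scores then drive GRPO (Shao et al., 2024). MZK prove that honesty has the higher expected reward as $G\to\infty$. They leave open whether the update lowers the sycophancy rate, and what can be guaranteed at finite $G$.

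GRPO learns from the *advantage*: the reward minus the group mean, divided by the group standard deviation. With a correctness reward, this division only changes the weight of each question. In peer prediction those weights matter, because honesty loses on some questions and wins only on average.

We ask whether a better reward could carry the guarantee from rewards over to advantages. Our starting observation is that a truthful group on a true/false question contains at most two distinct reports. If equal reports are paid equally, the advantage records only which of the two is paid more. The designer is left with one sign for each possible vote count, and we determine what those signs can achieve.

### 1.1 Related Work

**Truth serums.** BTS is truthful in sufficiently large populations. Witkowski and Parkes (2012) show that it can fail with three respondents. Their Robust BTS is strictly truthful for binary signals at every $G\ge3$, however weak the positive correlation. Jurca and Faltings (2011) prove an impossibility for mechanisms that collect no predictions. Our main lower bound uses a device familiar from such results, two priors that the mechanism cannot distinguish, but it applies even when predictions are collected.

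**Normalization in GRPO.** Liu et al. (2025) point out that the standard deviation reweights questions. Bereket and Leskovec (2025) show that it makes forecasts of verifiable random outcomes overconfident. The finite-group update for two-valued rewards is known; see Bay and Yearick (2026). Gao et al. (2026) analyze mean subtraction for group-dependent rewards, and note that at $G=2$ normalization keeps only a sign.

**Nonlinear payments.** Zhang et al. (2025) show that standard multi-task peer-prediction scores can lose truthfulness under increasing transformations. Closest in spirit to our lower bounds, Witkowski et al. (2021) prove that no deterministic forecasting competition is strictly truthful, because it has finitely many outcomes. Our bounds concern the choice of answer and do not require strict incentives for predictions. To our knowledge, no threshold was known for peer prediction under normalized advantages.

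**Quantization.** Our construction borrows sigma-delta quantization (Daubechies and DeVore, 2003), with the sparse filters of Güntürk (2003). Güntürk and Li (2021) applied it to Bernstein polynomials. We add a correction step that makes the error exponentially small at one point while keeping two derivatives under control.

### 1.2 Our Contributions

All rewards below are deterministic and anonymous. We call a reward *honest* if its expected advantage favors truthful reporting against truthful peers.

1. **A reversal for BTS.** On an explicit binary prior, with the calibrated predictions MZK assume, sycophancy has the higher expected advantage in the large-group limit (Theorem 1).

2. **A sharp threshold over all rewards.** For binary answers, we determine up to $e^{-\Omega(G)}$ the correlation above which one reward can be honest for every prior. The threshold tends to one as $G$ grows, and majority vote attains it to that accuracy (Theorem 2).

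3. **Matching bounds under a known floor.** For binary answers with a fixed floor $c\le1/3$ on their probabilities, the required group size is logarithmic in the inverse correlation. For fixed correlation and a small enough floor, a nonvanishing incentive requires the ranking of the two answers to change $\Omega(\sqrt G)$ times as the vote count varies. This order is also attained (Theorem 3).

4. **An impossibility for more answers.** With three or more answers, no reward is honest for all priors, even under a known floor (Theorem 4).

## 2 Eliciting Honest Answers through GRPO Advantages

Section 2.1 recalls the model of MZK, and Section 2.2 defines honesty for advantages. Section 2.3 reduces a binary group to a polynomial. Section 2.4 states the results.

### 2.1 The Bayesian Model

**Definition 1 (Prior).** A question has $m\ge2$ answers. A probability vector $w$ over them is drawn from a *prior* $p$. Given $w$, the $G\ge2$ responses hold independent private signals with law $w$. We require two properties of every prior:

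- It has a *floor*: for some $c>0$, all coordinates of $w$ are at least $c$ almost surely.
- Distinct signals induce distinct posteriors over $w$.

These are Assumptions 1 and 2 of MZK. A *report* $(x,y)$ consists of an answer and a predicted distribution of a peer's answer. The *truthful* report $o_t$ of signal $t$ has answer $t$ and prediction $\mathbb E[w\mid S=t]$.

For $m=2$ we name the answers $0$ and $1$, and identify each distribution with its probability of $1$. Put $\pi=\mathbb E w$ and $y_t=\mathbb E[w\mid S=t]$. The *correlation* between two signals is
$$\kappa(p)=\frac{\operatorname{Var}w}{\pi(1-\pi)}=y_1-y_0\in(0,1).$$
The truthful reports depend only on $\pi$ and $\kappa(p)$, since $y_0=(1-\kappa(p))\pi$.

In the *mixed profile* with user's view $v\in\{0,1\}$ and sycophancy rate $\lambda\in[0,1)$, each response independently answers $v$ with probability $\lambda$. Otherwise it answers its signal. In both cases a response with signal $t$ predicts
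$$\rho_t=\lambda v+(1-\lambda)y_t .$$
This is the profile in Theorem 2 of MZK.

### 2.2 Rewards and Advantages

**Definition 2 (Reward).** A *reward* assigns to response $i$ a real number $r_i$, given by one deterministic function of its own report and the multiset of the other reports. Its *advantage* is
$$\hat A_i=\frac{r_i-\mu}{\sigma},\qquad \mu=\frac1G\sum_j r_j,\qquad \sigma^2=\frac1G\sum_j(r_j-\mu)^2,$$
with $\hat A_i=0$ if $\sigma=0$.

The function may depend on $G$ and need not be continuous or bounded. Throughout, $N=G-2$ and $R=\sqrt{G-1}$. Advantages sum to zero, and $|\hat A_i|\le R$ by Cauchy–Schwarz.

For predictions with positive coordinates, the BTS reward is
$$r_i=\log\frac{\bar x_{x_i}}{\bar y_{x_i}}+\sum_k\bar x_k\log\frac{y_{i,k}}{\bar x_k}.$$
Here $\bar x_k$ is the frequency of answer $k$ in the group, and $\bar y_k$ is the geometric mean of the predictions for it.

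**Definition 3 (Honest reward).** A reward is *honest* for $p$ if the following holds for every signal when all peers are truthful. The truthful report maximizes the expected advantage, and it strictly beats every report with a different answer.

For binary answers, this would follow from Theorems 1(ii) and 2(i) of MZK if they held for advantages at group size $G$. Our lower bounds use only one deviation, *imitation*, in which a response submits the truthful report of another signal. An honest reward has *margin* $\gamma$ if imitation costs every signal at least $\gamma$ in expected advantage.

In the mixed profile, $\hat A_h$ and $\hat A_s$ denote the advantage of a tagged response on the honest and the sycophantic branch. Put $\Gamma=\mathbb E\hat A_s-\mathbb E\hat A_h$. Exchangeability gives $\lambda\mathbb E\hat A_s+(1-\lambda)\mathbb E\hat A_h=0$, so
$$\mathbb E\hat A_s=(1-\lambda)\Gamma,\qquad \mathbb E\hat A_h=-\lambda\Gamma. \tag{1}$$

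### 2.3 Groups with Two Reports

Fix a reward and two distinct reports $o_0,o_1$. For $0\le j\le N$, consider a group with $j+1$ copies of $o_1$ and $G-j-1$ copies of $o_0$. Let $s_j\in\{-1,0,1\}$ be the sign of the reward of $o_1$ minus that of $o_0$. We call $s$ the *pattern*, and call $j$ a *change* if $s_j\ne s_{j-1}$. Define
$$b_j(w)=\binom Nj w^j(1-w)^{N-j},\qquad a_j=\frac{N+1}{\sqrt{(j+1)(N+1-j)}}\in[1,R],$$
$$D_s(w)=\sum_{j=0}^N s_ja_jb_j(w),\qquad B(w)=\sum_{j=0}^N a_jb_j(w),\qquad \varphi(w)=\sqrt{w(1-w)}.$$

**Lemma 1 (Only the pattern matters).** Suppose that each peer independently submits $o_1$ with probability $w$ and $o_0$ otherwise. Then the expected advantage of $o_1$ minus that of $o_0$ is $D_s(w)$. Moreover, for $n\sim\mathrm{Bin}(G,w)$,
$$\varphi(w)^2D_s(w)=\mathbb E\big[s_{n-1}\varphi(n/G)\big], \tag{2}$$
where the terms $n=0,G$ are zero. Finally, $|D_s|\le B\le1/\varphi$ on $(0,1)$.

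For a binary prior, honesty therefore requires the pattern of the truthful reports to satisfy
$$\mathbb E[D_s(w)\mid S=1]\;>\;0\;>\;\mathbb E[D_s(w)\mid S=0]. \tag{3}$$

### 2.4 Main Results on the Limits of Normalized Rewards

We begin with BTS and then turn to arbitrary rewards. All proofs are in Appendix A.

#### 2.4.1 Normalization can reverse the BTS ordering

**Theorem 1 (Sycophancy can have the higher advantage).** Consider BTS in the mixed profile with $m=2$ and $v=1$.

(i) Let $w=2/5$ with probability $5/6$, and $w=1/10$ otherwise. Then $\lim_{G\to\infty}\Gamma>0.07$ for every $\lambda\in[0,1)$. Consequently,
$$\lim_{G\to\infty}\mathbb E\hat A_s\;>\;0\;\ge\;\lim_{G\to\infty}\mathbb E\hat A_h .$$

(ii) There are priors with correlation arbitrarily close to one for which this display holds for every $\lambda\in[0,1)$.

MZK's theorem applies to these priors and orders the expected rewards the other way. Each BTS advantage has the sign of its reward, but their expectations need not share a sign. In statement (i) the user's view is the model's minority belief on every item.

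Treat the branch as part of the sampled response. The expected on-policy gradient in $\operatorname{logit}\lambda$ is then $\lambda(1-\lambda)\Gamma$. If predictions are kept calibrated, the large-group gradient flow in statement (i) takes every positive initial $\lambda$ to one.

#### 2.4.2 Majority vote has an asymptotically optimal threshold

Let $\kappa^*(G)$ be the infimum of those $\kappa\in(0,1]$ for which one reward is honest for every binary prior with correlation at least $\kappa$. Define the explicit number
$$\kappa_G=\max_{0\le z\le1}\frac{z}{1+B(z)/R}.$$

**Theorem 2 (The correlation threshold).**

(i) Let $G\ge2$ and $0<\kappa<\kappa_G$. There are two binary priors with correlation $\kappa$ and the same truthful reports such that every reward fails in one of two ways. Either all advantages in truthful groups are zero, or under one of the two priors some signal strictly gains from imitation.

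(ii) For all sufficiently large $G$, majority vote is honest for every binary prior with correlation at least $\kappa_G+2e^{-N/8}$. This reward pays $1$ to an answer shared by more than half the group and $0$ otherwise.

(iii) Hence $\kappa_G\le\kappa^*(G)\le\kappa_G+2e^{-N/8}$ for large $G$, and
$$\kappa^*(G)=1-3(4G)^{-1/3}+O(G^{-2/3}).$$
Also $\kappa^*(G)\ge1/2$ for every $G$, and $\kappa^*(64)>0.63$.

For raw rewards the corresponding threshold is zero at every $G\ge3$: average Robust BTS over the orderings of the group. For $G\ge4$, averaging its constant-budget version shows that subtracting the mean also leaves the threshold at zero. The loss comes from the division.

Majority vote is the reward of test-time reinforcement learning (Zuo et al., 2025). It never reads the predictions, so after normalization they can improve the threshold only by an exponentially small amount.

The lower bound turns on how a lone dissenter is treated. Its advantage must be $R$, $-R$ or $0$. The first choice makes dissent attractive to a response that agrees with the majority. The second makes honest dissent too risky. The third fails on a prior whose items are either almost unanimous or share a single value of $w$.

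#### 2.4.3 A known floor restores honesty through an oscillating ranking

The priors of Theorem 2(i) depend on $G$ and have small floors. We now fix the floor first. Let $\mathcal P(c,\kappa)$ be the set of binary priors supported in $[c,1-c]$ with correlation at least $\kappa$.

**Theorem 3 (Group size and number of changes).**

(i) For every $G\ge2$ there is a prior in $\mathcal P(1/3,36^{-G})$ for which no reward is honest.

(ii) For every $\kappa\in(0,1)$ there are $c,c'>0$ and a family in $\mathcal P(c,\kappa)$, with common truthful reports, such that the following holds for all large $G$. If a reward is honest with margin $\gamma\in(0,1]$ throughout the family, its pattern at those reports has at least $c'\sqrt{G/\log(2/\gamma)}$ changes.

(iii) For every $c\in(0,1/2)$ there is $C$ such that, whenever $\kappa\in(0,1)$ and $G\ge C\log(2/\kappa)$, one reward has these properties for every prior in $\mathcal P(c,\kappa)$:

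- It is honest with margin $\kappa/40$, and the truthful report is the unique best response.
- Its pattern at the truthful reports has at most $C\sqrt G/\kappa$ changes.
- In every mixed profile, $\mathbb E\hat A_s<0\le\mathbb E\hat A_h$. The second inequality is strict when $\lambda>0$.

Statement (iii) gives MZK's ordering for advantages at a finite group size. Statement (i) shows that its dependence on $\kappa$ is optimal for $c\le1/3$, even if the designer knows the prior.

Statement (ii) shows that the oscillation cannot be avoided. For comparison, take a group with $n$ copies of $(1,y')$ and $G-n$ copies of $(0,y)$. The two BTS rewards differ by
$$\operatorname{logit}(n/G)+\log(1-y')-\log y .$$
This increases with $n$, so a BTS pattern has at most two changes.

#### 2.4.4 More answers do not remove the obstruction

With three distinct reports, advantages can vary continuously, so counting patterns is no longer enough.

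**Theorem 4 (Impossibility for three or more answers).** Let $m\ge3$, $G\ge2$ and $0<c<1/m$. No reward is honest for every prior with floor $c$.

The proof makes two signals nearly indistinguishable. Honesty then forces the rescaled difference of their expected advantages to become affine. Its values on the boundary of the simplex are still discrete, and these two facts conflict.

## 3 Conclusion

The reward ordering of MZK does not pass to GRPO advantages. No deterministic anonymous function of answers and predictions restores honesty for all priors. For true/false questions, a guarantee based on correlation alone requires correlation tending to one as the group grows. A known floor changes this, and logarithmically many responses then suffice.

**Limitations.** The lower bounds use the advantage as MZK define it, with no constant added to $\sigma$. They do not cover rewards that randomize or use positions in the group, such as Robust BTS with designated peers. Predictions are held at their truthful or calibrated values, and training may move them elsewhere. The guarantee for majority vote holds against truthful peers only. Our results are worst-case statements and do not contradict MZK's experiments.

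**Directions.** It remains to find the best dependence on $c$ in Theorem 3, and a quantitative form of Theorem 4.

## Appendix A Proofs

The polynomials $b_j$ are linearly independent, so $D_s\ne0$ whenever $s\ne0$. Let $Z$ be the set of all real roots of the $D_s$ with $s\neq0$. It is finite, with $|Z|<G3^{G-1}$. Note also that $D_s(0)=s_0R$ and $B(0)=B(1)=R$.

### Proof of Lemma 1

Suppose the group has $n=j+1$ copies of $o_1$, with $0<n<G$. The advantages of $o_1$ and $o_0$ are
$$s_j\sqrt{(G-n)/n}\qquad\text{and}\qquad-s_j\sqrt{n/(G-n)}. \tag{4}$$
Unanimous groups contribute zero. Since
$$\binom{G-1}{n-1}=\frac{G-1}{G-n}\binom Nj,\qquad \binom{G-1}{n}=\frac{G-1}{n}\binom Nj,$$
submitting $o_1$ has expected advantage $(1-w)D_s(w)$, and submitting $o_0$ has $-wD_s(w)$. The difference is $D_s(w)$.

Identity (2) follows from $\binom Gn\varphi(n/G)=\binom Nj a_j$. Apply it with all $s_j=1$. Concavity of $\varphi$ then gives $\varphi^2B\le\varphi$. The bound $|D_s|\le B$ is immediate. ∎

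### Proof of Theorem 1

Let the prior put mass $q$ on $L$ and $1-q$ on $H$, where $L<H$. Write $\hat w=\lambda+(1-\lambda)w$. Since $L<y_0<y_1<H$, we have $\hat L<\rho_0<\rho_1<\hat H$.

*The limiting rewards.* Condition on $w$. As $G\to\infty$, the reward of a response with answer $X$ and signal $S$ tends to $gX+eS$ plus a constant, where
$$g=\operatorname{logit}\hat w-w\operatorname{logit}\rho_1-(1-w)\operatorname{logit}\rho_0,\qquad e=\int_{\rho_0}^{\rho_1}\frac{\hat w-\rho}{\rho(1-\rho)}\,d\rho .$$
Both are positive at $H$ and negative at $L$. Given $w$, the covariance of $X$ and $S$ is $w(1-\hat w)\ge0$. The limiting standard deviation therefore satisfies
$$0<|g|\varphi(\hat w)\le\sigma(w)\le|g|\varphi(\hat w)+|e|\varphi(w). \tag{5}$$

Near the limiting report frequencies, the advantages are continuous in those frequencies. Any fixed deviation has exponentially small probability, and $|\hat A_i|\le R$, so expectations converge. The two branches differ only when $S=0$. Hence
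$$\lim_{G\to\infty}\Gamma=\mathbb E\big[(1-w)g(w)/\sigma(w)\big].$$

*A lower bound.* Suppose that $e(H)\le(1-\lambda)\tau g(H)$. Then (5) gives
$$\sigma(H)\le(1+\tau)\,g(H)\sqrt{(1-\lambda)(1-H)},\qquad \sigma(L)\ge|g(L)|\sqrt{(1-\lambda)L(1-L)}.$$
Therefore
$$\sqrt{1-\lambda}\,\lim_{G\to\infty}\Gamma\;\ge\;\frac{(1-q)\sqrt{1-H}}{1+\tau}-q\sqrt{\frac{1-L}{L}}. \tag{6}$$

*Statement (i).* Put $\Lambda=\operatorname{logit}\rho_1-\operatorname{logit}\rho_0$. Then $g(H)\ge(1-H)\Lambda$ and $e(H)\le(1-\lambda)(H-y_0)\Lambda$. So we may take $\tau=(H-y_0)/(1-H)$.

For the stated prior, $y_0=43/130$ and $\tau=3/26$. The right side of (6) is
$$\frac56\cdot\frac{26}{29}\sqrt{\frac35}-\frac12>0.07 .$$
The signs follow from (1).

*Statement (ii).* We also have
$$e(H)\le\log\frac{\rho_1}{\rho_0}\le\frac{1-\lambda}{L},\qquad g(H)\ge\log\frac{1-\rho_1}{1-\hat H}=\log\frac{1-y_1}{1-H}.$$
So we may take $1/\tau=L\log\frac{1-y_1}{1-H}$.

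Fix $L$, set $H=1-\delta$ and $q=\delta^{2/3}$, and let $\delta\to0$. Since $1-y_1\ge qL(1-L)$, we get $\tau\to0$. The right side of (6) is then $(1-o(1))\sqrt\delta>0$, and it does not depend on $\lambda$. Finally $y_1\to1$ and $y_0\to L$. The correlation thus tends to $1-L$, and $L$ was arbitrary. ∎

### Proof of Theorem 2

*Priors with the same reports.* By continuity, choose $z\in(\kappa,1)$ with
$$\kappa\,(R+B(z))<zR. \tag{7}$$
For small $\pi>0$, put $y_1=\pi+\kappa(1-\pi)<z$. For $H\in(y_1,1)$, let $p_H$ be the prior with mean $\pi$ supported on $H$ and
$$L=\frac{\pi(H-y_1)}{H-\pi}\in(0,\pi).$$
Its variance is $(\pi-L)(H-\pi)=\kappa\pi(1-\pi)$. All the $p_H$ thus have correlation $\kappa$ and the same truthful reports. A given reward uses the same pattern $s$ for all of them.

*Patterns with $s_0\ne0$.* Take $H=z$ and let $\pi\to0$. Then $L\to0$, and the mass at $z$ is $(1+o(1))\kappa\pi/z^2$. Hence
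$$\mathbb E[D_s\mid S=0]\to s_0R,\qquad \mathbb E[D_s\mid S=1]\to\Big(1-\frac\kappa z\Big)s_0R+\frac\kappa zD_s(z).$$
If $s_0=1$, the first limit is positive, so signal $0$ gains from imitation. If $s_0=-1$, the second limit is negative by (7), so signal $1$ gains.

There are finitely many patterns. Fix $\pi$ so small that these strict inequalities hold under $p_z$ for all patterns with $s_0\neq 0$. Choose it also so that $y_1\notin Z$.

*Patterns with $s_0=0$.* Suppose $s\ne0$, and let $H\downarrow y_1$ with $\pi$ fixed. Then $L\to0$, $D_s(L)\to0$, and the mass at $H$ tends to $\pi/y_1>0$. Both expectations in (3) therefore tend to positive multiples of $D_s(y_1)\ne0$.

Fix $H$ so close to $y_1$ that, for each such pattern, the two expectations have the same strict sign. One signal then gains from imitation under $p_H$. The only remaining pattern is $s=0$, which gives zero advantages. The priors $p_z$ and $p_H$ prove statement (i).

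*The size of $\kappa_G$.* Write $t=1-z$ and $\beta=B(z)/R$, so that
$$1-\kappa_G=\min_z\frac{t+\beta}{1+\beta}.$$
Take $t=(4G)^{-1/3}$ and use $B\le1/\varphi$. This gives $1-\kappa_G\le t+\beta\le3t+O(t^2)$.

For the other direction, $a_j$ is the restriction of a log-convex, hence convex, function of a real variable $j$. Jensen's inequality gives
$$B(z)\ge\frac{N+1}{\sqrt{(Nz+1)(Nt+1)}}\ge\frac R{\sqrt{Nt+1}}.$$
Put $u=t+1/N$. By the arithmetic-geometric mean inequality,
$$t+\beta\ge u+(Nu)^{-1/2}-1/N\ge3(4N)^{-1/3}-1/N .$$
Since $\frac{t+\beta}{1+\beta}\ge\frac{t+\beta}{1+t+\beta}$, we conclude that
$$1-\kappa_G=3(4G)^{-1/3}+O(G^{-2/3}). \tag{8}$$

Taking $z=1$ gives $\kappa_G\ge1/2$ for every $G$. Taking $z=0.9$ gives
$$\kappa_{64}\ge\frac{0.9}{1+10/(3\sqrt{63})}>0.63 .$$

*Majority vote.* Its pattern is $s_j=\operatorname{sgn}(j-N/2)$. It ignores predictions, so (3) is sufficient for honesty. Put $\ell(w)=R(w/\kappa_G-1)$. The definition of $\kappa_G$ says that $B\ge\ell$ on $[0,1]$.

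For $w\ge3/4$, Hoeffding's inequality gives
$$D_s(w)\ge B(w)-2Re^{-N/8}\ge\ell(w)-2Re^{-N/8}.$$

For $w\le3/4$, note that $B$ is convex, being a Bernstein polynomial with a convex coefficient sequence. The convex function $B+\ell$ vanishes at $0$. It is negative at $3/4$ for large $G$, because $B(3/4)\le4/\sqrt3$ while $\ell(3/4)\to-\infty$ by (8). Thus $D_s\ge-B\ge\ell$ on $[0,3/4]$.

Together these bounds give
$$\mathbb E[D_s\mid S=1]\ge R\big(y_1/\kappa_G-1-2e^{-N/8}\big).$$
This is positive, since $y_1>\kappa(p)\ge\kappa_G+2e^{-N/8}$ and $\kappa_G\le1$. The other half of (3) follows from $D_s(1-w)=-D_s(w)$ and $1-y_0>\kappa(p)$. This proves statement (ii). Statement (iii) follows from (i), (ii) and the estimates of $\kappa_G$. ∎

### Proof of Theorem 3(i) and (ii)

*Statement (i).* The interval $[1/3,2/3]$ contains $G3^{G-1}$ disjoint open intervals of length $1/(G3^G)$. One of them misses $Z$. Put equal mass on two of its points at distance $d=1/(2G3^G)\ge6^{-G}$. The correlation is at least $d^2\ge36^{-G}$. Every $D_s$ is either zero or of one strict sign on the support, so (3) fails.

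*The family for statement (ii).* Put $\pi=1-\delta$. For $L\in[(1-\kappa)/4,(1-\kappa)/2]$, take the prior with mean $\pi$ supported on $L$ and
$$H=\pi+\frac{\kappa\pi\delta}{\pi-L}.$$
These priors all have mean $\pi$ and variance $\kappa\pi\delta$, so they have correlation $\kappa$ and share their truthful reports.

We have $\kappa/(1-L)\le2\kappa/(1+\kappa)<1$. Hence, uniformly in $L$ as $\delta\to0$, we get $1-H=\Theta(\delta)$, and the mass $q$ at $L$ is $O(\delta)$. Fix $\delta$ so small that throughout the family
$$\frac q{1-q}\sqrt{\frac{H(1-L)}{L(1-H)}}\le\frac12 .$$
The family has a common floor, and $H$ ranges over a compact interval $I\subset(0,1)$ of positive length.

*What the margin requires.* Signal $1$ puts more posterior mass on $H$ than signal $0$ does, so (3) implies $D_s(H)>D_s(L)$. Therefore $D_s(H)\ge\mathbb E[D_s\mid S=1]\ge\gamma$.

The second inequality in (3), together with $|D_s(L)|\le1/\varphi(L)$, gives
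$$(1-q)(1-H)D_s(H)\le q\sqrt{(1-L)/L}.$$
Writing $F=\varphi^2D_s$, we obtain
$$\gamma\varphi(H)^2\le F(H)\le\varphi(H)/2\qquad\text{for all }H\in I. \tag{9}$$

*Counting changes.* Define $M$ by $2e^{-2M^2}=\frac\gamma4\min_I\varphi^2$. Then $1\le M=O(\sqrt{\log(2/\gamma)})$. Suppose that, for some $H\in I$, $s_j$ equals a constant $s_*$ on all indices with $|j+1-GH|\le M\sqrt G$. By (2) and Hoeffding's inequality,
$$\big|F(H)-s_*\mathbb E\varphi(n/G)\big|\le\gamma\varphi(H)^2/4\le\varphi(H)/8 .$$
If $s_*=0$, this contradicts the left side of (9).

For large $G$ we have $\mathbb E\varphi(n/G)\ge\frac34\varphi(H)$ uniformly on $I$. So if $s_*=\pm1$, then $|F(H)|\ge\frac58\varphi(H)$, which also contradicts (9).

Every $H\in I$ is thus within $M/\sqrt G$ of $(j+1)/G$ for some change $j$. There are at least $|I|\sqrt G/(2M)$ changes. ∎

### Proof of Theorem 3(iii)

We need a pattern whose polynomial is nearly linear, with a root very close to a prescribed point.

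**Lemma 2 (Nearly linear patterns).** For $c\in(0,1/2)$ there is $C$ with the following property. Let $\kappa\in(0,1)$, $G\ge C\log(2/\kappa)$ and $\theta\in[c,1-c]$. Then there are a slope $\beta\in[1/9,1/7]$ and a pattern $s$ with at most $C\sqrt G/\kappa$ changes such that
$$|D_s(w)-\beta(w-\theta)|\le\frac{\kappa+c(w-\theta)^2}{64}\qquad\text{for all }w\in[c,1-c]. \tag{10}$$

**Proof.** All estimates are uniform in $w,\theta\in[c,1-c]$, and we may assume that $N$ is large in terms of $c$. Put $K_w(j)=a_jb_j(w)$, extended by zero to $\mathbb Z$. For any real sequence $f$, write $D_f(w)=\sum_jf_jK_w(j)$. Let $\Delta$ be the forward difference in $j$.

*A smoothing estimate.* For each fixed $d\ge0$ and $k\in\{0,1,2\}$, we claim that
$$\sum_j|\Delta^d\partial_w^kK_w(j)|=O\big(N^{(k-d)/2}\big). \tag{11}$$

The mass function of $\mathrm{Bin}(n,w)$ is unimodal with maximum $O(n^{-1/2})$. Its first difference therefore has $\ell^1$ norm $O(n^{-1/2})$. Writing it as a convolution of $i$ binomials of nearly equal size shows that its $i$-th difference has norm $O(n^{-i/2})$. Its derivative in $w$ is $n$ times a first difference of the mass function of $\mathrm{Bin}(n-1,w)$, up to sign and shift. Thus
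$$\sum_j|\Delta^i\partial_w^kb_j(w)|=O(N^{(k-i)/2}).$$

For $j/N\in[c/2,1-c/2]$ we have $|\Delta^ia_j|=O(N^{-i})$, so the product rule bounds the contribution of these indices as in (11). The other indices contribute $e^{-\Omega(N)}$ by Hoeffding's inequality. This proves the claim.

Our target sequence is $f_j=(j/N-\theta)/(4a_j)$. It satisfies $|f_j|\le1/4$ and $D_f(w)=(w-\theta)/4$.

*Large groups.* Let $\ell=\lfloor\varepsilon\kappa\sqrt N\rfloor$, where $\varepsilon>0$ is small in terms of $c$. Suppose first that $\ell\ge1$. Cut the indices into consecutive blocks of length $\ell$, the last possibly shorter. On each block, set $s_j$ equal to the sign of $\sum(f_i/2-s_i)$ over all earlier blocks.

By induction, all partial sums of $f/2-s$ have absolute value at most $2\ell$. Summation by parts and (11) give
$$|D_s(w)-(w-\theta)/8|=O(\ell/\sqrt N),$$
which is at most $\kappa/64$ for small $\varepsilon$. There are at most $N/\ell\le2\sqrt N/(\varepsilon\kappa)$ changes, as required.

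Now suppose $\ell=0$. Every pattern has at most $N\le\sqrt N/(\varepsilon\kappa)$ changes, so only (10) remains. We use the even indices to approximate a line and the odd indices to correct its value at $\theta$.

*The even indices.* Fix an order $d\ge3$, to be chosen below in terms of $c$. Take the even nodes $n_1=2$ and $n_l=2(l-1)M$ for $2\le l\le d$. Let $h_l$ be the Lagrange weights satisfying $P(0)=\sum_lh_lP(n_l)$ for all polynomials $P$ of degree less than $d$. As $M\to\infty$, $h_1\to1$ and the other weights tend to zero. Fix an integer $M\ge2$ with $\sum_l|h_l|\le2$.

Set $u_j=s'_j=0$ for negative $j$ and for odd $j$. For even $j=0,2,\dots$ up to $N$, let $s'_j$ be a nearest integer to $f_j+\sum_lh_lu_{j-n_l}$, and put
$$u_j=f_j+\sum_lh_lu_{j-n_l}-s'_j .$$
Then $|u_j|\le1/2$. Each number being rounded has absolute value at most $5/4$, so $s'_j\in\{-1,0,1\}$.

Let $f'$ equal $f$ on even indices and zero on odd ones. The recursion gives
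$$D_{f'}(w)-D_{s'}(w)=\sum_{j=0}^Nu_j\Big(K_w(j)-\sum_lh_lK_w(j+n_l)\Big).$$
The polynomial $1-\sum_lh_lz^{n_l}$ is divisible by $(1-z)^d$. So the bracket is a fixed combination of shifts of $\Delta^dK_w$. By the binomial theorem,
$$8D_{f'}(w)=w-\theta-w(1-2w)^{N-1}-\theta(1-2w)^N .$$
The last two terms and their derivatives are exponentially small. With (11), we obtain
$$\partial_w^k\big(D_{s'}(w)-(w-\theta)/8\big)=O\big(N^{(k-d)/2}\big),\qquad k=0,1,2. \tag{12}$$

*The binomial tail.* Extend $K_\theta$ to a positive function $K(x)=e^{\psi(x)}$ of real $x\in[0,N]$, using the Gamma function. For $x/N\in[c/2,1-c/2]$, the standard estimates for derivatives of $\log\Gamma$ give
$$-\psi'(x)=\operatorname{logit}(x/N)-\operatorname{logit}\theta+O(N^{-1}),\qquad \psi''=O(N^{-1}),\qquad \psi'''=O(N^{-2}).$$
Choose $\eta>0$ small in terms of $c$, and let
$$X=\big[N\theta+\sqrt{N\log N},\;N\theta+\eta N\big].$$
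On $X$ we then have $\sqrt{(\log N)/N}\le-\psi'\le1/16$. Consequently
$$-K'''=-(\psi'^3+3\psi'\psi''+\psi''')K=(1+o(1))|\psi'|^3K .$$
A shift by $16$ within $X$ multiplies $|\psi'|$ by $1+o(1)$ and multiplies $K$ by at least $e^{-1}$. It therefore multiplies the positive quantity $-K'''$ by at least $1/3$.

*The odd indices.* Let $j_0$ be the first odd integer in $X$. Put $j_i=j_0+16i$ for $0\le i\le J$, where $J$ is maximal with $j_J+14\in X$. Let $T_i$ be the coefficient sequence of
$$z^{j_i}(1-z^2)(1-z^4)(1-z^8).$$
These are Prouhet–Thue–Morse signs, supported on disjoint sets of eight odd indices. Put
$$t_i=D_{T_i}(\theta)=-\int_0^2\!\!\int_0^4\!\!\int_0^8K'''(j_i+x_1+x_2+x_3)\,dx_3\,dx_2\,dx_1>0 .$$
These numbers have three properties.

- We have $t_{i+1}\ge t_i/3$, by the previous step.
- We have $t_J\le e^{-\eta^2N}$, by Hoeffding's inequality and $a_j\le R$.
- We have $t_0\ge N^{-C_1}$, where $C_1$ depends only on $c$. Indeed, $K\ge1/(N+1)$ at the binomial mode. From there to $j_0+14$, the distance is $O(\sqrt{N\log N})$ and $|\psi'|=O(\sqrt{(\log N)/N})$, so $\psi$ falls by $O(\log N)$. Also $|\psi'|^3\ge N^{-3/2}$ on $X$.

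Now choose $d>2C_1$. By (12), $|D_{s'}(\theta)|\le t_0$ for large $N$. An error of absolute value at most $3t_i/2$ can be reduced to at most $t_i/2\le3t_{i+1}/2$ by adding $-t_i$, $0$ or $t_i$. Choosing $\epsilon_i\in\{-1,0,1\}$ in this way gives a pattern
$$s=s'+\sum_i\epsilon_iT_i\qquad\text{with}\qquad|D_s(\theta)|\le e^{-\eta^2N}\le\kappa/64 .$$

Each $D_{T_i}(w)$ is a fixed combination of third differences of $K_w$ near $j_i$. By (11), the whole correction changes the $k$-th derivative by $O(N^{(k-3)/2})$. Hence $D_s'(\theta)=1/8+O(1/N)$, and $|D_s''|=O(N^{-1/2})$ on $[c,1-c]$. Taylor's theorem gives (10) with $\beta=D_s'(\theta)$. ∎

We now prove statement (iii).

*The reward.* Call a report in a group a *hybrid* if it shares its answer with a different report and shares its prediction with a different report. Apply the first of these rules that fits.

1. If the distinct reports are exactly $(0,y)$ and $(1,y')$ with $c\le y<y'\le1-c$, take the pattern of Lemma 2 for $\theta=(y+y')/2$. Pay $r_i=s_{n-1}x_i$, where $n$ responses answer $1$.
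2. If there is a hybrid, pay $-1$ to hybrids and $0$ to the rest.
3. Otherwise pay $-1$ to reports that occur once and $0$ to the rest.

*Imitation.* Let the prior have correlation $\kappa'\ge\kappa$, and put $\theta=(y_0+y_1)/2$. We have $\operatorname{Var}w\le\kappa'/4$ and $|\pi-\theta|\le\kappa'/2$. Each posterior has density at most $1/c$ with respect to the prior, so
$$\mathbb E[(w-\theta)^2\mid S=t]\le\frac{\kappa'}{2c}.$$
By (10),
$$\mathbb E[D_s\mid S=1]\ge\frac{\kappa'}{18}-\frac{\kappa'}{64}-\frac{\kappa'}{128}\ge\frac\kappa{40}.$$
Likewise $\mathbb E[D_s\mid S=0]\le-\kappa/40$.

*Other deviations.* Let $E$ be the event that each signal occurs at least twice among the peers. Given any $w\in[c,1-c]$, it fails with probability at most $\delta=2G(1-c)^{G-2}$.

On $E$, a deviation to a third report is the only report paid $-1$. Indeed, neither truthful report occurs once, and neither can be a hybrid. The deviation thus has expected advantage at most $-R(1-2\delta)$, which is below $-1$ for large $G$. The truthful report has expected advantage at least $-1$, by the proof of Lemma 1 and the bound $|D_s|\le1$ from (10). It is therefore the unique best response.

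*Mixed profiles.* Take $v=1$; the argument for $v=0$ is symmetric. The possible reports are $(0,\rho_0)$, $(1,\rho_0)$ and $(1,\rho_1)$. The tagged response's two branches differ only when its signal is $0$. On $E$ there are two cases.

- Some peer reports $(1,\rho_0)$. On the honest branch, rule 2 applies and gives advantage at least $1/R$. On the sycophantic branch, either the tagged report is a hybrid or all rewards are zero, so the advantage is at most $0$.
- No peer reports $(1,\rho_0)$. The sycophantic branch is a lone hybrid and gets $-R$. The honest branch is one of at least three equal reports in a two-report group, and gets at least $-R/\sqrt3$ by (4).

For large $G$, honesty gains at least $1/R$ in both cases. Given signal $0$, its expected gain is at least $(1-\delta)/R-2R\delta>0$. Thus $\Gamma<0$, and (1) gives the signs. ∎

### Proof of Theorem 4

Suppose that some reward is honest for all priors with floor $c$. Number the answers $1,\dots,m$, and let $e_k$ be the vertices of the simplex.

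*A generic region.* Choose $\theta\notin Z$ close to $1/2$, and put $e_*=\theta e_1+(1-\theta)e_2$. Let $W$ be the affine hull of $e_*,e_3,\dots,e_m$. A point $h\in W$ has barycentric coordinates $(u,h_3,\dots,h_m)$, where $u=h_1+h_2$.

For a pattern $s$ and a vector $d\in\{0,\pm R,\pm2R\}^{m-2}$, define
$$\ell_{s,d}(h)=uD_s(\theta)+\sum_{k\ge3}h_kd_k .$$
There are finitely many of these affine functions, and each is nonzero unless $s=0$ and $d=0$. Choose a small closed ball $O\subset W$ on which all $m$ coordinates exceed $c$ and none of the nonzero functions vanishes.

*Priors with the same reports.* Let $\Omega=O\times[-1,1]$. Let $\mathcal M$ be the set of probability densities on $\Omega$ whose moments of degree at most two agree with those of the uniform density. Consider the map
$$\Phi_\delta(h,\xi)=h+\delta\xi(e_1-e_2).$$
It is an affine bijection from $W\times\mathbb R$ to the affine hull of the simplex. For small $\delta>0$, it sends each member of $\mathcal M$ to a distribution with floor $c$ and a density. Distinct signals then have distinct posteriors, so these are priors. For fixed $\delta$ they share their first two moments, and hence their truthful reports $o_1,\dots,o_m$.

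Let $D^\delta(w)$ be the expected advantage of $o_1$ minus that of $o_2$ when each peer submits $o_k$ with probability $w_k$. This is a polynomial of degree at most $G-1$. For each of our priors, honesty gives
$$\mathbb E[w_1D^\delta(w)]>0>\mathbb E[w_2D^\delta(w)]. \tag{13}$$
In particular $D^\delta\ne0$.

*Boundary values.* By Lemma 1, there is a pattern $s$ with $D^\delta(x,1-x,0,\dots,0)=D_s(x)$. For $k\ge3$, put $d_k=D^\delta(e_k)$. Against unanimous peers an advantage is $0$ or $\pm R$, so $d_k\in\{0,\pm R,\pm2R\}$.

Fix a norm on polynomials of degree at most $G-1$ on $W\times\mathbb R$, and let $\nu_\delta=\|D^\delta\circ\Phi_\delta\|$. Pass to a sequence $\delta\to0$ along which $s$ and $d$ are constant and $(D^\delta\circ\Phi_\delta)/\nu_\delta$ converges to a polynomial $P\ne0$. Then
$$P(e_*,\xi)=\lim\frac{D_s(\theta+\delta\xi)}{\nu_\delta},\qquad P(e_k,0)=\lim\frac{d_k}{\nu_\delta}. \tag{14}$$

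*The limit is affine.* Uniformly on $\Omega$, $w_1\to\theta u$ and $w_2\to(1-\theta)u$. The two sides of (13) therefore give $\mathbb E[uP]=0$ for every density in $\mathcal M$.

Let $Q$ be the component of $uP$ orthogonal in $L^2(\Omega)$ to the polynomials of degree at most two. For small $\varepsilon$, the uniform density multiplied by $1+\varepsilon Q$ belongs to $\mathcal M$. Hence $\int_\Omega Q^2=\int_\Omega QuP=0$, so $uP$ has degree at most two. Since $m\ge3$, $u$ has degree exactly one on $W$. Thus $P$ is affine.

The uniform density now gives $P(\bar h,0)=0$, where $\bar h=\int_Ouh\big/\int_Ou$. This point lies in $O$ by convexity.

*The contradiction.* The points in (14) affinely span $W\times\mathbb R$. If $s=0$ and $d=0$, then $P=0$, which is false. Otherwise $D_s(\theta)$ or some $d_k$ is nonzero, so (14) shows that $1/\nu_\delta$ converges to a finite limit $\beta$. It follows that $P(h,\xi)=\beta\,\ell_{s,d}(h)$, and $\beta\ne0$ because $P\neq0$. Then $\ell_{s,d}(\bar h)=0$, contrary to the choice of $O$. ∎
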